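# On a Short Proof of the Consistency of Block Resampling for Non-Stationary $\boldsymbol m$-Dependent Spatial Data

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Ekström & Belyaev (2001) showed that block resampling consistently estimates the distribution of the mean of non-stationary data on a growing rectangle in $\mathbb Z^2$. A short, self-contained proof is given here. The data are $\boldsymbol m$-dependent, their expected values are constant or additive in rows and columns, and their centred moments of some order greater than two are uniformly bounded. The number of resampled blocks tends to infinity, as do the sides of the blocks, which must be of smaller order than the sides of the rectangle. The proof conditions on the resampled blocks instead of on the data, so that one normal approximation for weighted sums handles both the sample mean and its resampled version. No higher-moment inequality or law of large numbers for block sums is needed. Consistency of the block estimator of variance, on which the original proof rests, becomes a corollary.

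*Key words:* block resampling, $\boldsymbol m$-dependent random fields, random weights, weakly approaching distributions.

## 1. Introduction

The bootstrap of Efron (1979) draws observations one by one, and so loses any dependence between them. Drawing blocks of neighbouring observations preserves the local dependence; see Hall (1985) and Politis & Romano (1993) for spatial data, and Künsch (1989) for time series. Ekström & Belyaev (2001) removed the assumption of stationarity for $\boldsymbol m$-dependent lattice data. The distribution of the normalized mean then need not converge. Their main result (Theorem 3, extended to additive expected values in Theorem 6) states that the resampling distribution *weakly approaches* it in probability, in the sense of Belyaev & Sjöstedt-de Luna (2000).

Their proof has three parts. A central limit theorem is obtained by cutting the lattice into large and small blocks. Consistency of a variance estimator is taken from Ekström (2001). Finally, the conditional characteristic function given the data is expanded, and the remainder is controlled by a moment inequality for block sums. Additive expected values require new versions of the last two parts.

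The most economical general approach known to us is that of Tewes *et al.* (2019), who view the block bootstrap as a convolution of a subsampling distribution. It has the same three inputs: their Theorem 2 requires a central limit theorem for the mean, convergence of the empirical variance of the block sums, and a Lindeberg condition for these sums.

The present proof needs only a central limit theorem, in weighted form. The resampled mean is a weighted sum of the data, with weights that are independent of the data. Given the weights, the normal approximation used for the sample mean applies to it as well. What remains is a computation with independent, bounded, explicitly known weight vectors. Applying the argument to two resamples at once then yields the conditional statement. Constant and additive expected values are treated together, and the logarithmic restrictions that the original proof places on the block sides when fourth moments are not assumed disappear.

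The devices used are known. For independent data, conditioning on the resampling weights was used by Arenal-Gutiérrez & Matrán (1996), whose work is the closest in spirit, and by Csörgő *et al.* (2014). The use of two resamples goes back to Hoeffding (1952); see Bücher & Kojadinovic (2019). Dümbgen & Del Conte-Zerial (2013) use it in a similar way for random projections. Lemma 1 below is a standard application of the method of Stein (1972) in the characteristic function form of Tikhomirov (1980); compare Bolthausen (1982) and Chen & Shao (2004). Our contribution is to combine these devices for block resampling. The proofs of the theorems quote nothing beyond elementary inequalities and Lévy's continuity theorem.

Section 2 contains the theorems and derives them from three lemmata. Section 3 gives two examples concerning the assumptions, and the lemmata are proved in the Appendix. The mean square rates and the application to digital maps in Ekström & Belyaev (2001) are not considered.

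As to notation, $\mathcal L(Z)$ is the law of a random variable (r.v.) $Z$, $\mathrm i=\sqrt{-1}$, and $x_+=\max\{x,0\}$. Arrays indexed by lattice sites are regarded as vectors, with Euclidean inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. The relation $\mathcal L(U_{\boldsymbol n})\overset{wa}{\longleftrightarrow}\mathcal L(V_{\boldsymbol n})$ means that $E[f(U_{\boldsymbol n})]-E[f(V_{\boldsymbol n})]\to0$ for every bounded continuous $f$. If the first law is conditional and the convergence is in probability, the symbol $\overset{wa(P)}{\longleftrightarrow}$ is used. Limits are taken as $n_1,n_2\to\infty$.

## 2. Results

Let $\boldsymbol n=(n_1,n_2)$, $n=n_1n_2$, and $\mathcal I=\{1,\dots,n_1\}\times\{1,\dots,n_2\}$. The observations are
$$Y_{\boldsymbol i}=\mu_{\boldsymbol i}+X_{\boldsymbol i},\qquad E[X_{\boldsymbol i}]=0,\qquad \boldsymbol i\in\mathcal I,$$
with non-random $\mu_{\boldsymbol i}$. The corresponding arrays are denoted by $Y$ and $X$. They may change arbitrarily with $\boldsymbol n$, while the constants $\boldsymbol m=(m_1,m_2)$, $\delta$ and $\tau$ below are fixed.

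**Definition 1**
Two sites $\boldsymbol i,\boldsymbol l$ are *separated* if $|i_1-l_1|>m_1$ or $|i_2-l_2|>m_2$. The array $X$ is *$\boldsymbol m$-dependent* if $\{X_{\boldsymbol i}:\boldsymbol i\in\mathcal A\}$ and $\{X_{\boldsymbol l}:\boldsymbol l\in\mathcal A'\}$ are independent whenever each site of $\mathcal A$ is separated from each site of $\mathcal A'$.

*Remark.* This is the usual definition. Ekström & Belyaev (2001) word theirs for two single sites, but their proofs use independence of whole blocks. Under pairwise independence alone the theorems are false (Example 1).

The assumptions on the data are as follows.

**AM′:** $\mu_{\boldsymbol i}=\mu$ for all $\boldsymbol i\in\mathcal I$.

**AM″:** $\mu_{\boldsymbol i}=\mu+\alpha_{i_1}+\beta_{i_2}$ for all $\boldsymbol i\in\mathcal I$, where $\sum\alpha_{i_1}=\sum\beta_{i_2}=0$.

**AD($\boldsymbol m$):** $X$ is $\boldsymbol m$-dependent.

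**AL($\delta$):** $E[|X_{\boldsymbol i}|^{2+\delta}]\le\tau$ for all $\boldsymbol i\in\mathcal I$, where $\delta>0$ and $\tau<\infty$.

A uniform bound on $E[|Y_{\boldsymbol i}|^{2+\delta}]$ implies **AL**($\delta$). With $\bar Y$ denoting the sample mean, the quantities of interest are
$$S_{\boldsymbol n}=\sqrt n\,(\bar Y-\mu)=\frac1{\sqrt n}\sum_{\boldsymbol i\in\mathcal I}X_{\boldsymbol i},\qquad \gamma_{\boldsymbol n}=Var[S_{\boldsymbol n}].$$

Two reductions are used throughout. First, by the Lyapunov inequality we may assume $\delta\le1$, and we put $p=2+\delta$. Second, let $\Gamma$ be the covariance matrix of $X$, and put $D=(4m_1+1)(4m_2+1)$ and $\lambda=D\tau^{2/p}$. Each row of the symmetric matrix $\Gamma$ has at most $D$ non-zero entries, each of modulus at most $\tau^{2/p}$. Hence
$$\sum_{\boldsymbol l}|\Gamma_{\boldsymbol{il}}|\le\lambda,\qquad \|\Gamma x\|\le\lambda\|x\|,\qquad \gamma_{\boldsymbol n}=\frac1n\sum_{\boldsymbol i,\boldsymbol l}\Gamma_{\boldsymbol{il}}\le\lambda. \tag{1}$$
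Every sequence of values of $\boldsymbol n$ therefore has a subsequence along which $\gamma_{\boldsymbol n}$ converges. So it suffices to prove Theorems 1 and 2 and Corollary 1 along sequences for which
$$\gamma_{\boldsymbol n}\to\gamma\in[0,\lambda]. \tag{2}$$
The value $\gamma=0$ is allowed, $N(0,0)$ being the unit mass at zero.

**Theorem 1**
*Suppose that* **AD**($\boldsymbol m$), **AL**($\delta$), *and one of* **AM′** *and* **AM″** *hold. Then* $\mathcal L(S_{\boldsymbol n})\overset{wa}{\longleftrightarrow}N(0,\gamma_{\boldsymbol n})$.

**Lemma 1**
*Under* **AD**($\boldsymbol m$) *and* **AL**($\delta$) *with $\delta\le1$, every non-random array $a$ satisfies*
$$\Big|E\big[e^{\mathrm i\langle a,X\rangle}\big]-e^{-\langle a,\Gamma a\rangle/2}\Big|\le 6D^p\tau\sum_{\boldsymbol i}|a_{\boldsymbol i}|^p .$$

*Proof of Theorem 1.* Take $a_{\boldsymbol i}=t/\sqrt n$ in Lemma 1. Then $\langle a,\Gamma a\rangle=t^2\gamma_{\boldsymbol n}$ and $\sum|a_{\boldsymbol i}|^p=|t|^pn^{-\delta/2}\to0$. Under (2), both $\mathcal L(S_{\boldsymbol n})$ and $N(0,\gamma_{\boldsymbol n})$ thus converge weakly to $N(0,\gamma)$. □

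We turn to the resampling scheme. Let $P_h$ replace an array by its averages over the coordinate $i_h$, $h=1,2$. These are commuting orthogonal projections. Put
$$P=P_1P_2\ \text{ under }\mathbf{AM'},\qquad P=P_1+P_2-P_1P_2\ \text{ under }\mathbf{AM''},\qquad Q=\mathrm{Id}-P .$$
Thus $P$ is the orthogonal projection onto the constant or the additive arrays, and $QY=QX$ is the array of least squares residuals. Under **AM′** its entries are $Y_{\boldsymbol i}-\bar Y$.

For block sides $k_1,k_2$, put $k=k_1k_2$ and
$$\mathcal B_{\boldsymbol j}=\{\boldsymbol i\in\mathcal I:\ j_h\le i_h<j_h+k_h,\ h=1,2\},\qquad Y_{\boldsymbol j}^\diamond=\sum_{\boldsymbol i\in\mathcal B_{\boldsymbol j}}(QY)_{\boldsymbol i},$$
where $\boldsymbol j$ ranges over $\mathcal J=\{\boldsymbol j:2-k_h\le j_h\le n_h,\ h=1,2\}$. There are $b=(n_1+k_1-1)(n_2+k_2-1)$ blocks, including those cut off by the boundary, and each site lies in exactly $k$ of them. Let $J_1,\dots,J_d$ be independent, uniformly distributed on $\mathcal J$, and independent of $Y$. The resampled statistic and the estimator of variance are
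$$T_{\boldsymbol n}=\Big(\frac b{nkd}\Big)^{1/2}\sum_{r=1}^dY_{J_r}^\diamond,\qquad \hat\gamma_{\boldsymbol n}=\frac1{nk}\sum_{\boldsymbol j\in\mathcal J}(Y_{\boldsymbol j}^\diamond)^2 .$$
In the notation of Ekström & Belyaev (2001), $T_{\boldsymbol n}$ is $\sqrt{n_{1,2}}\widetilde X^\star_{\boldsymbol n}$ under **AM′** and $\sqrt{n_{1,2}}\widetilde Y^\star_{\boldsymbol n}$ under **AM″**. The only condition on the blocks is

**AK:** $k_h\to\infty$ and $k_h/n_h\to0$, $h=1,2$.

**Theorem 2**
*Suppose that the assumptions of Theorem 1 and* **AK** *hold, and that $d\to\infty$. Then*
$$\mathcal L(T_{\boldsymbol n}\mid Y)\overset{wa(P)}{\longleftrightarrow}\mathcal L(S_{\boldsymbol n}).$$

*Remark.* The condition **AK**($\delta$) of Ekström & Belyaev (2001) implies **AK** for every $\delta\in(0,2]$. Theorem 2 therefore contains their Theorems 3 and 6 and their Corollary 1(iii).

To write $T_{\boldsymbol n}$ as a weighted sum, let $J$ be uniform on $\mathcal J$ and independent of $Y$, and define the random arrays
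$$u=\Big(\frac b{nk}\Big)^{1/2}\mathbf 1_{\mathcal B_J},\qquad \xi=Qu,$$
where $\mathbf 1_{\mathcal B}$ is the indicator of $\mathcal B$. Let $\xi^{(r)}$ be the copy of $\xi$ formed from $J_r$. Since $Q$ is symmetric, $Y_{\boldsymbol j}^\diamond=\langle Q\mathbf 1_{\mathcal B_{\boldsymbol j}},X\rangle$, and so
$$T_{\boldsymbol n}=\Big\langle \frac1{\sqrt d}\sum_{r=1}^d\xi^{(r)},\,X\Big\rangle,\qquad \hat\gamma_{\boldsymbol n}=E[\langle\xi,X\rangle^2\mid Y]. \tag{3}$$
Lemma 2 extends Lemma 1 to random weights of this form, and Lemma 3 verifies its conditions for blocks.

**Lemma 2**
*Assume* **AD**($\boldsymbol m$) *and* **AL**($\delta$). *For each $\boldsymbol n$, let $\eta$ be a random array such that*
$$E[\eta]=0,\qquad\|\eta\|\le\rho,\qquad E[\langle\eta,x\rangle^2]\le\varepsilon\|x\|^2\ \text{ for all non-random }x.$$
*Let $W=d^{-1/2}\sum_{r=1}^d\eta^{(r)}$, where the $\eta^{(r)}$ are copies of $\eta$, independent of each other and of $X$. If $\rho$ is fixed, $\varepsilon\to0$, $d\to\infty$, and $E[\langle\eta,\Gamma\eta\rangle]\to v$, then $E[e^{\mathrm i\langle W,X\rangle}]\to e^{-v/2}$.*

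**Lemma 3**
*Under the assumptions of Theorem 1 and* **AK**, *and for $n_1,n_2$ so large that $k_h\le n_h$, $h=1,2$,*

(i) $E[\xi]=0$ *and* $\|\xi\|\le2$;

(ii) $E[\langle\xi,x\rangle^2]\le(k/n)\|x\|^2$ *for all non-random* $x$;

(iii) $E[\langle\xi,\Gamma\xi\rangle]-\gamma_{\boldsymbol n}\to0$.

*Proof of Theorem 2.* Assume (2). Let $T'_{\boldsymbol n}$ be computed from the same data and a second, independent draw of $d$ blocks. Fix real $s,t$. By (3), $sT_{\boldsymbol n}+tT'_{\boldsymbol n}$ has the form $\langle W,X\rangle$ of Lemma 2 with $\eta=s\xi+t\xi'$, where $\xi'$ is an independent copy of $\xi$. As $\xi$ and $\xi'$ are independent and centred, Lemma 3 gives the conditions of Lemma 2 with
$$\rho=2(|s|+|t|),\qquad\varepsilon=(s^2+t^2)k/n,\qquad v=(s^2+t^2)\gamma .$$
Hence $E[e^{\mathrm i(sT_{\boldsymbol n}+tT'_{\boldsymbol n})}]\to e^{-(s^2+t^2)\gamma/2}$. By Lévy's theorem, $(T_{\boldsymbol n},T'_{\boldsymbol n})$ converges in law to a pair $(G,G')$ of independent $N(0,\gamma)$ r.v.s.

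Let $f$ be bounded and continuous, and put $c=E[f(G)]$. Given $Y$, the r.v.s $T_{\boldsymbol n}$ and $T'_{\boldsymbol n}$ are independent and identically distributed. Therefore
$$E\Big[\big(E[f(T_{\boldsymbol n})\mid Y]-c\big)^2\Big]=E\big[(f(T_{\boldsymbol n})-c)(f(T'_{\boldsymbol n})-c)\big]\to E\big[(f(G)-c)(f(G')-c)\big]=0. \tag{4}$$
Since $E[f(S_{\boldsymbol n})]\to c$ by Theorem 1, the assertion follows. □

*Remark.* If $\liminf\gamma_{\boldsymbol n}>0$, then $\gamma>0$, and (4) also holds for indicators of half-lines. The limiting distribution function is continuous, so monotonicity gives
$$\sup_x\big|\Pr(T_{\boldsymbol n}\le x\mid Y)-\Pr(S_{\boldsymbol n}\le x)\big|\overset{P}{\longrightarrow}0. \tag{5}$$
A remark in Ekström & Belyaev (2001) states (5) without a condition on $\gamma_{\boldsymbol n}$. Example 2 shows that some condition is needed.

The variance theorems which they quote from Ekström (2001), their Theorems 2 and 5, now follow with convergence in mean.

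**Corollary 1**
*Under the assumptions of Theorem 1 and* **AK**, $\ E[|\hat\gamma_{\boldsymbol n}-\gamma_{\boldsymbol n}|]\to0$.

*Proof.* Assume (2), and take $d=n$, which does not affect $\hat\gamma_{\boldsymbol n}$. By (3) and Lemma 3,
$$\hat\gamma_{\boldsymbol n}=E[T_{\boldsymbol n}^2\mid Y],\qquad E[\hat\gamma_{\boldsymbol n}]=E[\langle\xi,\Gamma\xi\rangle]\to\gamma.$$
For $f_M(x)=\min\{x^2,M\}$ we have $\hat\gamma_{\boldsymbol n}\ge E[f_M(T_{\boldsymbol n})\mid Y]$, and so (4) yields
$$\limsup E[(\gamma-\hat\gamma_{\boldsymbol n})_+]\le\gamma-E[f_M(G)].$$
The right side tends to zero as $M\to\infty$. Thus $E[|\hat\gamma_{\boldsymbol n}-\gamma|]=E[\hat\gamma_{\boldsymbol n}-\gamma]+2E[(\gamma-\hat\gamma_{\boldsymbol n})_+]\to0$. □

*Remark.* The one-sided bound is the familiar reason why bootstrap second moments are conservative (Hahn & Liao, 2021). The last step is the argument of Scheffé's lemma.

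## 3. Two examples

Both examples use **AM′** with $\mu=0$, and block sides satisfying **AK**. For each $\boldsymbol n$ the data take finitely many values. By the classical central limit theorem we can therefore choose $d\ge n$ so large that, for all these values, the conditional distribution function of $T_{\boldsymbol n}$ is uniformly within $1/n$ of that of $N(0,\hat\gamma_{\boldsymbol n})$. This choice is made in both examples.

**Example 1.** Let $X_{\boldsymbol i}=A_{i_1}B_{i_2}$, where all the $A$'s and $B$'s are independent symmetric signs. The $X_{\boldsymbol i}$ are bounded and pairwise independent. However, $S_{\boldsymbol n}$ converges in law to the product of two independent standard normal r.v.s. This law is not normal, and hence is not a limit of normal laws. The conclusions of Theorems 1 and 2 both fail, so Definition 1 cannot be weakened to pairs of sites. See Janson (1988) for related examples.

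**Example 2.** Let $X_{(1,1)}=-X_{(2,1)}$ be a symmetric sign, and let all other $X_{\boldsymbol i}$ be zero. The assumptions of Theorem 2 hold with $\boldsymbol m=(1,0)$. Here $S_{\boldsymbol n}=0$, while $\hat\gamma_{\boldsymbol n}>0$ because some blocks contain exactly one of the two sites. The supremum in (5) therefore tends to $1/2$.

## 4. Appendix

The proof of Lemma 1 uses two elementary bounds, valid for real $x$ and $0<\delta\le1$.

*Inequality A:* $\ |1-e^{-\mathrm ix}|\le\min\{2,|x|\}\le2|x|^\delta$.

*Inequality B:* $\ |1-e^{-\mathrm ix}-\mathrm ix|\le2|x|^{1+\delta}$. This follows from Inequality A by integration.

*Proof of Lemma 1.* Put $Z_{\boldsymbol i}=a_{\boldsymbol i}X_{\boldsymbol i}$, $S=\sum Z_{\boldsymbol i}$, $\sigma^2=E[S^2]=\langle a,\Gamma a\rangle$, and $\varphi(t)=E[e^{\mathrm itS}]$. Let $U_{\boldsymbol i}$ be the sum of the $Z_{\boldsymbol l}$ with $|l_h-i_h|\le m_h$, $h=1,2$. Let $V_{\boldsymbol i}$ and $R_{\boldsymbol i}$ be the sums of the $Z_{\boldsymbol l}$ and of the $|Z_{\boldsymbol l}|$, respectively, with $|l_h-i_h|\le2m_h$, $h=1,2$.

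By **AD**($\boldsymbol m$), $Z_{\boldsymbol i}$ is independent of $S-U_{\boldsymbol i}$, and $Z_{\boldsymbol i}U_{\boldsymbol i}$ is independent of $S-V_{\boldsymbol i}$. With $c_{\boldsymbol i}=E[Z_{\boldsymbol i}U_{\boldsymbol i}]$, it follows that
$$\sum_{\boldsymbol i}c_{\boldsymbol i}=\sigma^2,\qquad E[Z_{\boldsymbol i}e^{\mathrm it(S-U_{\boldsymbol i})}]=0,\qquad E[(Z_{\boldsymbol i}U_{\boldsymbol i}-c_{\boldsymbol i})e^{\mathrm it(S-V_{\boldsymbol i})}]=0.$$
Since $\varphi'(t)=\mathrm i\sum E[Z_{\boldsymbol i}e^{\mathrm itS}]$, these relations give the identity
$$\begin{aligned}\varphi'(t)+t\sigma^2\varphi(t)={}&\mathrm i\sum_{\boldsymbol i}E\big[Z_{\boldsymbol i}(1-e^{-\mathrm itU_{\boldsymbol i}}-\mathrm itU_{\boldsymbol i})e^{\mathrm itS}\big]\\&-t\sum_{\boldsymbol i}E\big[(Z_{\boldsymbol i}U_{\boldsymbol i}-c_{\boldsymbol i})(1-e^{-\mathrm itV_{\boldsymbol i}})e^{\mathrm itS}\big].\end{aligned}$$

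Let $0\le t\le1$, and note that $|Z_{\boldsymbol i}|,|U_{\boldsymbol i}|,|V_{\boldsymbol i}|\le R_{\boldsymbol i}$. By Inequality B, an expectation in the first sum has modulus at most $2E[R_{\boldsymbol i}^p]$. By Inequality A and the Lyapunov inequality, one in the second sum has modulus at most
$$2E[R_{\boldsymbol i}^p]+2E[R_{\boldsymbol i}^2]E[R_{\boldsymbol i}^\delta]\le4E[R_{\boldsymbol i}^p].$$
Each $R_{\boldsymbol i}$ has at most $D$ terms, and each $|Z_{\boldsymbol l}|$ occurs in at most $D$ of the $R_{\boldsymbol i}$. By convexity, $\sum R_{\boldsymbol i}^p\le D^p\sum|Z_{\boldsymbol l}|^p$. Consequently,
$$|\varphi'(t)+t\sigma^2\varphi(t)|\le6D^p\tau\sum_{\boldsymbol i}|a_{\boldsymbol i}|^p .$$
The lemma now follows from
$$\varphi(1)-e^{-\sigma^2/2}=\int_0^1e^{-\sigma^2(1-t^2)/2}\big(\varphi'(t)+t\sigma^2\varphi(t)\big)\,dt. \qquad\square$$

*Proof of Lemma 2.* Apply Lemma 1 conditionally on $W$, and use $|e^{-x/2}-e^{-y/2}|\le|x-y|$ for $x,y\ge0$. This gives
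$$\big|E[e^{\mathrm i\langle W,X\rangle}]-e^{-v/2}\big|\le6D^p\tau\sum_{\boldsymbol i}E[|W_{\boldsymbol i}|^p]+E\big[|\langle W,\Gamma W\rangle-v|\big]. \tag{6}$$

Consider the first term. We have $\sum E[W_{\boldsymbol i}^2]=\sum E[\eta_{\boldsymbol i}^2]\le\rho^2$, and taking a coordinate vector for $x$ shows that $E[\eta_{\boldsymbol i}^2]\le\varepsilon$. The formula for the fourth moment of a sum of independent centred r.v.s gives
$$\sum_{\boldsymbol i}E[W_{\boldsymbol i}^4]\le\sum_{\boldsymbol i}\Big(\frac{E[\eta_{\boldsymbol i}^4]}d+3\big(E[\eta_{\boldsymbol i}^2]\big)^2\Big)\le\frac{\rho^4}d+3\varepsilon\rho^2\to0 .$$
By Hölder's inequality, $\sum E[|W_{\boldsymbol i}|^p]\le\big(\sum E[W_{\boldsymbol i}^2]\big)^{1-\delta/2}\big(\sum E[W_{\boldsymbol i}^4]\big)^{\delta/2}\to0$.

For the second term, write
$$\langle W,\Gamma W\rangle=\frac1d\sum_r\langle\eta^{(r)},\Gamma\eta^{(r)}\rangle+\frac2d\sum_{q<r}\langle\eta^{(q)},\Gamma\eta^{(r)}\rangle .$$
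The expectation is $E[\langle\eta,\Gamma\eta\rangle]$, which tends to $v$. All the summands are pairwise uncorrelated, because the $\eta^{(r)}$ are independent and centred. By (1), $|\langle\eta,\Gamma\eta\rangle|\le\lambda\rho^2$. Conditioning on $\eta^{(2)}$,
$$E[\langle\eta^{(1)},\Gamma\eta^{(2)}\rangle^2]\le\varepsilon E[\|\Gamma\eta^{(2)}\|^2]\le\varepsilon\lambda^2\rho^2.$$
Hence $Var[\langle W,\Gamma W\rangle]\le\lambda^2\rho^4/d+2\varepsilon\lambda^2\rho^2\to0$, and the right side of (6) tends to zero. □

*Proof of Lemma 3(i).* Every site lies in $k$ blocks, so $E[u]$ is a constant array and $E[\xi]=QE[u]=0$. Also, $\|\xi\|^2\le\|u\|^2\le b/n\le4$. □

*Proof of Lemma 3(ii).* Put $y=Qx$. By the Cauchy–Schwarz inequality,
$$E[\langle\xi,x\rangle^2]=\frac1{nk}\sum_{\boldsymbol j}\Big(\sum_{\boldsymbol i\in\mathcal B_{\boldsymbol j}}y_{\boldsymbol i}\Big)^2\le\frac1n\sum_{\boldsymbol j}\sum_{\boldsymbol i\in\mathcal B_{\boldsymbol j}}y_{\boldsymbol i}^2=\frac kn\|y\|^2\le\frac kn\|x\|^2 . \qquad\square$$

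*Proof of Lemma 3(iii).* Counting the blocks that contain two given sites, we find
$$E[u_{\boldsymbol i}u_{\boldsymbol l}]=\frac1n\prod_{h=1}^2\Big(1-\frac{|i_h-l_h|}{k_h}\Big)_+ .$$
When $\Gamma_{\boldsymbol{il}}\ne0$, the product differs from one by at most $m_1/k_1+m_2/k_2$. So by (1),
$$\big|E[\langle u,\Gamma u\rangle]-\gamma_{\boldsymbol n}\big|\le\lambda\Big(\frac{m_1}{k_1}+\frac{m_2}{k_2}\Big)\to0 .$$

It remains to replace $u$ by $\xi=u-Pu$. If a block has sides $\ell_1\le k_1$ and $\ell_2\le k_2$, then $P_1$ maps its indicator to an array that equals $\ell_1/n_1$ at $n_1\ell_2$ sites and vanishes elsewhere. The squared norm of this array is at most $kk_1/n_1$. Hence $\|P_1u\|^2\le4k_1/n_1$, and in the same way $\|P_2u\|^2\le4k_2/n_2$. Since $P$ is either $P_2P_1$ or $P_1+(\mathrm{Id}-P_1)P_2$, we have $\|Pu\|\le\|P_1u\|+\|P_2u\|$. Therefore
$$\big|\langle u,\Gamma u\rangle-\langle\xi,\Gamma\xi\rangle\big|=\big|\langle Pu,\Gamma(u+\xi)\rangle\big|\le8\lambda\Big(\sqrt{k_1/n_1}+\sqrt{k_2/n_2}\Big)\to0 . \qquad\square$$
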